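# INSTANCE-UNIFORM REGRET OF GAMMA THOMPSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information-tempered matching (ITM) priors make Thompson sampling (TS) attain the Burnetas–Katehakis constant on each fixed Gamma bandit with unknown means and shapes and a unique optimum. The error in that guarantee is $o(\log T)$, with uncontrolled dependence on the instance. We replace it by a two-sided finite-time expansion whose constants depend only on the prior. On a fixed instance, ties allowed, the expansion gives $(\log T-\frac12\log\log T)/K_{\inf}+O(1)$ expected pulls of each suboptimal arm. The same estimates give worst-case regret bounds that adapt to the unknown shapes. If each of the $K$ arms uses a posterior draw only with probability $1/K$, the policy is both asymptotically optimal and minimax optimal. We also identify a lockout that tempering does not remove: when the optimal arm has small shape $k$, ITM-TS can pay at least twice its asymptotic coefficient up to horizon $\exp(c/k^2)$.

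## 1 INTRODUCTION

Thompson sampling plays the arm whose posterior draw is largest (Thompson, 1933). For Gamma rewards with unknown mean $\mu$ and shape $k$, Anonymous (2026), cited below as [ITM], introduced priors with shape tail $k^{-1-\eta}$. Theorem 10 of [ITM] states that, for fixed $\eta>0$ and a fixed instance with a unique optimum, a suboptimal arm is pulled

$$\mathbb EN_a(T)=\frac{\log T}{\kappa_a}+o(\log T)$$

times. Here $\kappa_a$ is the information constant $K_{\inf}$ of Burnetas & Katehakis (1996). The error is not controlled as gaps shrink, shapes approach $0$ or $\infty$, or the number of arms grows. We ask what the same policy does at a given horizon on an arbitrary instance.

For one-parameter families, Lai (1987) identified $\log(T\kappa_a)/\kappa_a$ as the allocation that remains correct for small gaps; see also Lattimore (2018). Ménard & Garivier (2017) and Jin et al. (2022; 2023) combine asymptotic and minimax optimality, and Qin et al. (2025) obtain variance-adaptive bounds. For Gamma rewards these results require a known shape. With unknown Gaussian variance, Honda & Takemura (2014) bound the remainder of TS by $O((\log T)^{4/5})$. Ramdas (2026) characterizes the models in which some policy attains the information constant instance by instance. Upper bounds with a negative $\log\log T$ term are known for an index policy with bounded rewards (Garivier et al., 2022).

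**Contributions.**

1. *A uniform expansion.* Theorem 7 bounds $\mathbb EN_a(T)$ above on every instance and horizon, and below after an explicit burn-in. The two bounds share their first two terms. For fixed instances, the error $o(\log T)$ becomes $-\log\log T/(2\kappa_a)+O(1)$, and the optimum need not be unique.
2. *Worst-case regret.* Theorem 9 gives shape-adaptive $\sqrt T$ bounds. It also shows that the $\epsilon$-TS variant, which [ITM] studies only numerically, is minimax optimal and asymptotically optimal. We know of no earlier policy with both guarantees for unknown shapes.
3. *Limits of uniformity.* Proposition 10 shows that the leading term is unimprovable among policies with comparable guarantees. Theorem 11 shows that the recovery term in our upper bound is necessary at small shapes.

The proofs use no result of [ITM] without proof. Ideas taken from it are credited where they occur.

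## 2 Model and tempered priors

Put $\mathcal I(y)=y-1-\log y$ and $B(k)=k\log k-k-\log\Gamma(k)$. The Gamma density with mean $\mu$ and shape $k$ is

$$f(x\mid\mu,k)=x^{-1}\exp\{B(k)-k\mathcal I(x/\mu)\},\qquad x>0.$$

There are $K\ge2$ arms with parameters $\theta_a=(\mu_a,k_a)$. Let $(\mu^\star,k^\star)$ be the parameter of any one optimal arm. Let $N_a(T)$ count pulls up to the horizon $T\ge2K$, and define

$$\Delta_a=\mu^\star-\mu_a,\qquad \varepsilon_a=\frac{\Delta_a}{\mu^\star},\qquad R_T=\sum_a\Delta_a\mathbb EN_a(T),\qquad V=\sum_a\frac{(\mu^\star)^2}{k_a}.$$

For $\gamma\in(0,1]$, the policy TS($\gamma$) first pulls each arm twice. In each later round, every arm independently receives a score. The score is a posterior draw of the mean with probability $\gamma$, and the empirical mean otherwise. An arm with the largest score is played. Ordinary TS has $\gamma=1$, and the $\epsilon$-TS rule of Jin et al. (2023) has $\gamma=1/K$.

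### 2.1 Prior regularity

**Assumption 1.** *The prior is $w(k)\,dk\,d\mu/\mu$, where $C_w^{-1}\le k(1+k)^\eta w(k)\le C_w$ for all $k>0$, and $0\le\eta\le C_w$.*

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ **depend only on $C_w$**.

### 2.2 Shape geometry

Binet's formula gives

$$h(k):=B'(k)=\int_0^\infty e^{-kt}\{(1-e^{-t})^{-1}-t^{-1}\}\,dt.$$

The expression in braces increases from $1/2$ to $1$. Hence $kh(k)$ is decreasing, and both $kh(k)$ and $-k^2h'(k)$ lie in $[\frac12,1]$. Normalization of $f$ and Stirling's formula give

$$\int_0^\infty e^{-a\mathcal I(y)}\frac{dy}y=e^{-B(a)},\qquad e^{B(a)}\asymp\min(a,\sqrt a).\tag{1}$$

Let $A(k)=B(k)-kh(k)$. Then $kA'(k)\in[\frac12,1]$ and $1+e^{2A(k)}\asymp1+k$. So the ITM weight $A'(k)[1+e^{2A(k)}]^{-\eta}$ satisfies Assumption 1, as does every weight globally comparable to it. The untempered matching prior is the case $\eta=0$.

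For $v>0$, set $k_v=h^{-1}(v)\in[\frac1{2v},\frac1v]$ and

$$\Phi(v)=\max_k\{B(k)-kv\}=A(k_v),\qquad J_k(v)=\Phi(v)-B(k)+kv.$$

Then $\Phi'(v)=-k_v$ and $v^2\Phi''(v)\in[\frac14,2]$. For $u\le v$, the difference $\Phi(u)-\Phi(v)$ therefore lies in each of

$$[\tfrac12,1]\cdot\log(v/u),\qquad[\tfrac12,1]\cdot\log(k_u/k_v),\qquad[k_v,k_u]\cdot(v-u).\tag{2}$$

The quantity $J_k(v)$ is a Bregman divergence of both $-B$ and $\Phi$. Comparing their second derivatives with that of $-\log$ gives

$$\tfrac12\mathcal I(k/k_v)\le J_k(v)\le\mathcal I(k/k_v),\qquad\tfrac14\mathcal I(v/h(k))\le J_k(v)\le2\mathcal I(v/h(k)).\tag{3}$$

For $n\ge1$ and $q\le k$, monotonicity of $kh(k)$ gives

$$0\le B(nk)-B(nq)\le B(k)-B(q)\le A(k)-A(q).\tag{4}$$

Since $B(k_v)-B(k)=J_k(v)+(k_v-k)v$, it follows that for all $k,v>0$,

$$B(nk_v)-B(nk)\le J_k(v)+1.\tag{5}$$

Under $\theta=(\mu,k)$ we have $\mathbb E\,\mathcal I(X/b)=v_0:=h(k)+\mathcal I(\mu/b)$. The KL divergence from $\theta$ to $(b,q)$ is $A(k)-B(q)+qv_0$, which is smallest at $q_0=k_{v_0}$. For $b>\mu$ this recovers the projection formula of [ITM, Theorem 3]:

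$$\kappa(\theta,b):=K_{\inf}(\theta,b)=\Phi(h(k))-\Phi(v_0)\asymp\log\{1+k\mathcal I(\mu/b)\}.$$

Define

$$\tau=1+\frac1\kappa,\qquad\beta=\frac{(1-\mu/b)^2}{2\mathcal I(\mu/b)}\in(0,1).$$

By (2),

$$\tau^{-1}\asymp\min\{1,k\mathcal I(\mu/b)\}\asymp\mathcal I(\mu/b)/v_0\asymp1-q_0/k.\tag{6}$$

Finally, let $g(z)=\mathcal I(e^{-z})=z^2\int_0^1(1-t)e^{-tz}dt$. For $z\ge0$ we have $g(z)\asymp\min(z,z^2)$, $g(z)\le z$, $g(-z)\ge g(z)$ and $g(z/2)\ge g(z)/4$.

## 3 Posterior tails and sampling density

Fix one arm, $n\ge2$ observations and a threshold $b>0$. Write

$$m=\frac1n\sum_iX_i,\qquad u=\log m-\frac1n\sum_i\log X_i,\qquad r=\frac mb,\qquad v=u+\mathcal I(r)=\frac1n\sum_i\mathcal I(X_i/b),$$

$$\hat k=k_u,\qquad q=k_v,\qquad x=n\{\Phi(u)-\Phi(v)\}.$$

The maximum likelihood estimate is $\hat\theta=(m,\hat k)$. The log likelihood ratio of $\hat\theta$ to the true parameter $(\mu,k)$ is $n\hat D_n$, where

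$$\hat D_n=J_k(u)+k\mathcal I(m/\mu).$$

Let $p_n=p_n(b)$ be the posterior probability that the mean is at least $b$. Put $\eta'=\min(\eta,\frac14)$ and $n_0=\lceil4C_w+3\rceil$.

### 3.1 Posterior tails

The next lemma adapts Lemmas 14 and 17 of [ITM]. Its lower bound on $p_n$ holds for every $n\ge2$.

**Lemma 2** (Posterior tails). *If $r\le1$, then*

$$p_n^{-1}\lesssim e^{x+B(nq)-B(n\hat k)}\{1+(1-r)\sqrt{nq}\}\Big(\frac{1+q}{1+\hat k}\Big)^{\eta'}\lesssim e^{3x/2}.\tag{7}$$

*If also $n\ge n_0$, then*

$$p_n\lesssim\frac{e^{-x+(1+2\eta)x/n}}{1+(1-r)\sqrt{nq}}\le e^{-x/2}.\tag{8}$$

*If $r\ge1$, then $p_n\ge c$, and $1-p_n\lesssim e^{-x/2}$ for $n\ge n_0$.*

*Proof.* The shape posterior is proportional to $w(k)e^{nB(k)-B(nk)-nku}$. Given $k$, the posterior law of $m/\mu$ is that of $G_{nk}$, where $G_a$ is Gamma with mean one and shape $a$. For $r\le1$,

$$\mathbb P(G_a\le r)=e^{B(a)-a\mathcal I(r)}\int_0^\infty e^{-a\{(1-r)z+rg(z)\}}dz\asymp\frac{e^{-a\mathcal I(r)}}{1+(1-r)\sqrt a}.\tag{9}$$

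Indeed, the expression in braces lies between the maximum and the sum of $(1-r)z$ and $g(z)$. The integral is thus of order $\min\{1/(a(1-r)),e^{-B(a)}\}$, and (1) gives (9). For $r\ge1$, Chernoff's bound is $\mathbb P(G_a\ge r)\le e^{-a\mathcal I(r)}$.

We claim that, for $n\ge4\eta+1$ and all $v>0$,

$$\int_0^\infty(1+k)^{-\eta}e^{nB(k)-B(nk)-nkv}\frac{dk}k\asymp n^{-1/2}(1+k_v)^{-\eta}e^{n\Phi(v)-B(nk_v)}.\tag{10}$$

Substitute $k=k_vy$ and divide the integrand by its value at $y=1$. By (3) and (5), the quotient is at most

$$e\max(1,y^{-\eta})e^{-(n-1)\mathcal I(y)/2}\lesssim e^{-(n-1)\mathcal I(y)/4}.$$

Now (1) gives the upper bound. On $1-\frac1{2\sqrt n}\le y\le1$ the quotient is at least $c$, which gives the lower bound.

If $n\ge4\eta+3$, the same argument allows a factor $\{1+(1-r)\sqrt{nk}\}^{-1}$ on the left of (10), with its value at $k_v$ on the right. The lower bound with this factor holds for every $n\ge2$.

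Divide the estimate at $v$ by the estimate at $u$. By (2) and (4), $B(n\hat k)-B(nq)\le x/n$ and $\hat k/q\le e^{2x/n}$. This proves (8) and the bound on $1-p_n$.

For (7), the right side of (9) decreases in $a$. By Chebyshev's association inequality, its posterior average under the weight $k^{-1}(1+k)^{-\eta}$ is at least its average under $k^{-1}(1+k)^{-\eta'}$. For the latter weight, (10) holds for all $n\ge2$. This gives the first inequality in (7). The second follows from $(1-r)^2nq\le2nq\mathcal I(r)\le2x$. Finally, $r\ge1$ implies $p_n\ge\inf_a\mathbb P(G_a\le1)\ge c$. □

### 3.2 Sampling geometry

[ITM] bounds the density of $u$ by Fourier analysis. Convexity gives the upper bound directly, at all shapes.

**Lemma 3** (Density and maximal inequality). *For $n\ge2$, the joint density of $(\log m,u)$ is at most*

$$\sqrt{2n}\,u^{-1}e^{B(n\hat k)-n\hat D_n}.\tag{11}$$

*For $N\ge2$ and $z\ge0$,*

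$$\mathbb P\Big(\sup_{n\ge N}\hat D_n\ge z\Big)\le Ce^{-Nz/4}.\tag{12}$$

*Proof.* Let $y$ be the vector $(\log X_i)_{i\le n}$ minus its average. Then $u=\log(n^{-1}\sum_ie^{y_i})$ is a convex, coercive function on an $(n-1)$-dimensional space, and it vanishes at the origin. The likelihood factorizes in $(\log m,y)$. So $m/\mu\sim G_{nk}$ is independent of $y$, whose density is $c_ke^{-nku}$ with $c_k\propto e^{nB(k)-B(nk)}$.

Let $F(t)$ be the volume of $\{u\le t\}$. The Brunn–Minkowski inequality makes $F$ log-concave. Convexity gives $F(\lambda t)\le\lambda^{n-1}F(t)$ for $\lambda\ge1$. Hence $F$ is locally Lipschitz on $(0,\infty)$, with $F'(t)\le(n-1)F(t)/t$.

Let $E$ be an independent standard exponential variable. Then $u+E/(nk)$ has the log-concave density $nk\,c_kF(t)e^{-nkt}$. Differentiating $\log c_k$ twice shows that its variance is

$$-\frac{h'(k)}n+h'(nk)+\frac1{(nk)^2}\ge\frac1{2nk^2}.$$

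A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). So, for every shape, the density of $u$ satisfies

$$c_kF'(t)e^{-nkt}\le\sqrt{2n}/t.$$

Apply this under $\hat\theta$ and multiply by the likelihood ratio to obtain (11).

In the same way, the marginal density of $u$ is at most $\sqrt{2n}\,u^{-1}e^{B(n\hat k)-B(nk)-nJ_k(u)}$. By (5), this is at most $e\sqrt{2n}\,u^{-1}e^{-(n-1)J_k(u)}$. Equations (1) and (3) then give

$$\mathbb Ee^{nJ_k(u)/4}\le e\sqrt{2n}\,e^{-B(n/16)}\le C,\qquad\mathbb Ee^{nk\mathcal I(m/\mu)/4}=e^{B(nk)-B(3nk/4)}\le\tfrac43.$$

By independence, $\mathbb Ee^{N\hat D_N/4}\le C$. As a supremum of affine functions, $\hat D_n$ is convex in the reverse martingale $n^{-1}\sum_i(X_i,\log X_i)$. Doob's inequality for $(e^{N\hat D_n/4})_{n\ge N}$ proves (12). □

## 4 Recovery and crossing times

Generate all rewards in advance and denote them by $\mathcal X$. Let $M_t$ be the largest score in round $t$, and let

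$$W(b)=\#\{2K<t\le T:M_t<b\}.$$

After $n$ observations, an arm's score is at least $b$ with probability $\pi_n=\gamma p_n+(1-\gamma)\mathbf 1\{m\ge b\}$. The following comparison goes back to Agrawal & Goyal (2017).

**Lemma 4** (Low rounds). *For any arm $a$, given $\mathcal X$, the expected number of rounds with $M_t<b$ and $N_a(t-1)=n$ is at most $(1-\pi_n)/\pi_n$. This remains true if we also condition on the randomization of the other arms.*

*Proof.* Given the past, the event $M_t<b$ has $(1-\pi_n)/\pi_n$ times the probability that $a$ alone scores at least $b$. The latter event selects $a$, so it occurs at most once at count $n$. □

### 4.1 Recovery of an optimal arm

For $0<\varepsilon<1$, define

$$d=k^\star\varepsilon^2,\qquad L^\star=\log(e+\gamma Td),\qquad\zeta=\min\{1,\varepsilon+\sqrt d\},$$

$$\Lambda=\Big(1+\frac1{k^\star}\Big)\Big\{1+\frac1\eta+\log\Big(1+\frac1{k^\star}\Big)\Big\},$$

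with $\Lambda=\infty$ when $\eta=0$. The *recovery term* is

$$\mathcal P(\varepsilon)=\frac{\log(e+\min\{L^\star,1/d\})+\min\{\zeta L^\star,\Lambda\}}{\gamma d}.$$

It is bounded in $T$ when $\eta>0$. For every $\eta\ge0$,

$$\mathcal P(\varepsilon)\lesssim\frac{L^\star}{\gamma d},\qquad\mathcal P(\varepsilon/\lambda)\lesssim\lambda^3\mathcal P(\varepsilon)\quad(\lambda\ge1).\tag{13}$$

**Theorem 5** (Uniform recovery). *For $b=(1-\varepsilon)\mu^\star$, we have $\mathbb EW(b)\lesssim1+\mathcal P(\varepsilon)$. If $\eta>0$, then $\sum_{n\ge2}\mathbb E[(1-p_n)/p_n]<\infty$ for every arm and every threshold below its mean.*

Section A gives the proof. It multiplies (7) by (11) and integrates in the coordinates $(v,x)$.

### 4.2 Crossing by a suboptimal arm

Fix $\theta=(\mu,k)$, $b>\mu$ and $L\ge1$. With $\kappa,\tau,\beta$ evaluated at $(\theta,b)$, put

$$n(L)=\frac{L-\frac12\log(1+\beta L)}\kappa.$$

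Let $\nu^+(L)$ be the least $N\ge2$ such that $m<b$ and $p_n\le e^{-L}$ for all $n\ge N$.

**Lemma 6** (Posterior crossing).

*(a) There is a random variable $\rho$ with $\mathbb E\rho\lesssim\tau$ and $\nu^+(L)\le\rho+CL/\kappa$. Moreover,*

$$\mathbb E\max\{\nu^+(L),L/(4\kappa)\}\le n(L)+C\tau.$$

*(b) There is a function $\nu^-\in[0,C\tau L]$ of the rewards such that*

$$\mathbb E\nu^-\ge n(L)-C\tau,\qquad\sum_{N<\nu^-}\ \sum_{n=2}^Np_n^{-1}\lesssim\tau^2e^L.$$

Section B proves this by writing $-\log p_n$ as a perturbed random walk, as in nonlinear renewal theory (Woodroofe, 1982).

Let $U_a(b)$ count the two initial pulls of $a$ and its later pulls with score at least $b>\mu_a$. Take $L=\log(e+\gamma T/\tau)$. Once the count reaches $\nu^+(L)$, such a score has probability at most $\tau/T$ in each round. Hence

$$\mathbb EU_a(b)\lesssim\tau+\kappa^{-1}\log(e+\gamma T/\tau).\tag{14}$$

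## 5 Consequences for Thompson sampling

### 5.1 The finite-time expansion

For a suboptimal arm, let $\kappa_a,\tau_a,\beta_a$ be evaluated at $(\theta_a,\mu^\star)$, and put

$$L_a=\log\Big(e+\frac{\gamma T}{\tau_a}\Big),\qquad n_a(T)=\frac{L_a-\frac12\log(1+\beta_aL_a)}{\kappa_a}.$$

**Theorem 7** (Instance-uniform regret). *Under Assumption 1 there is a constant $C$, depending only on $C_w$, with the following properties. For every Gamma instance, $\gamma\in(0,1]$, $T\ge2K$ and suboptimal arm $a$,*

$$\mathbb EN_a(T)\le n_a(T)+C\{\tau_a+\mathcal P(\varepsilon_a)\}.\tag{15}$$

*If $\gamma=1$ and $T\ge L_a^4(K+V/\Delta_a^2)\log(eK)$, then also*

$$\mathbb EN_a(T)\ge n_a(T)-C\tau_a.\tag{16}$$

*Proof.* Drop the subscript $a$ from $L,\varepsilon,\kappa,\tau$.

*Step 1: moving the threshold.* Let $b=\mu^\star e^z$ with $|z|\le\varepsilon/2$. Since $\log(\mu^\star/\mu_a)\ge\varepsilon$, the values of $\kappa,\tau,\beta$ at $b$ are comparable to those at $\mu^\star$. By (6),

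$$\partial_z\kappa(\theta_a,b)=q_0(1-\mu_a/b)\lesssim(\varepsilon\tau)^{-1}.$$

Therefore

$$|z|\le\varepsilon/(2L)\quad\Longrightarrow\quad|\kappa(\theta_a,b)-\kappa|\lesssim(\tau L)^{-1}.\tag{17}$$

For such $b$, the quantity $n(L)$ in Lemma 6 equals $n_a(T)+O(\tau)$.

*Step 2: upper bound.* Set $b_0=\mu^\star e^{-\varepsilon/2}$ and $b_1=\mu^\star e^{-\varepsilon/(2L)}$. Let $\bar\nu$ be the larger of $\nu^+(L)$ at $b_1$ and $\nu^+(1+3\log L)$ at $b_0$. Since

$$\frac{C(1+3\log L)}{\kappa(\theta_a,b_0)}\le\frac L{4\kappa(\theta_a,b_1)}+\frac{C'}\kappa,$$

the two statements in Lemma 6(a) give $\mathbb E\bar\nu\le n_a(T)+C\tau$.

Condition on $\mathcal X$ and the past, in a round with $N_a(t-1)\ge\bar\nu$. The score of $a$ reaches $b_1$ with probability at most $\tau/T$. It reaches $b_0$ with probability at most $1/(2L^3)$. If $M_t'$ is the largest of the other scores, then

$$\mathbb P(a\text{ is played})\le\frac\tau T+\frac{\mathbb P(M_t'<b_1)}{2L^3}+\mathbb P(M_t'<b_0).$$

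For $b\ge b_0$, independence gives $\mathbb P(M_t'<b)\le2\mathbb P(M_t<b)$. Summing over rounds,

$$\mathbb EN_a(T)\le\mathbb E\bar\nu+\tau+L^{-3}\mathbb EW(b_1)+2\mathbb EW(b_0).$$

The relative gaps of $b_0$ and $b_1$ lie in $[\varepsilon/4,\varepsilon]$ and $[\varepsilon/(4L),\varepsilon]$. Theorem 5 and (13) now prove (15).

*Step 3: lower bound.* Set $b=\mu^\star e^{\varepsilon/(2L)}$ and $H=K+V/\Delta_a^2$. Let $t_j$ be the value of $\tau$ at $(\theta_j,b)$. By (6), $\sum_jt_j\lesssim L^2H$. Apply (14) to every arm, using $\log(e+y)\le\log(eK)+\sqrt{y/K}$ and Cauchy–Schwarz:

$$\mathbb E\{T-W(b)\}\lesssim\sum_jt_j\log(e+T/t_j)\lesssim L^2H\log(eK)+L\sqrt{TH}\lesssim T/L.$$

Thus $\mathbb P\{W(b)<T/2\}\lesssim1/L$. Lemma 4 for arm $a$ and Markov's inequality give

$$\mathbb P\{N_a(T)\le N,\ W(b)\ge T/2\mid\mathcal X\}\le\frac2T\sum_{n=2}^Np_n^{-1}.$$

Sum over $N<\nu^-$ and use Lemma 6(b):

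$$\mathbb E\{\nu^--N_a(T)\}_+\lesssim\frac{\tau^2e^L}T+\tau L\,\mathbb P\{W(b)<T/2\}\lesssim\tau.$$

Here $e^L\lesssim T/\tau$ because $\tau\lesssim H\le T$. This proves (16). □

**Corollary 8.** *Consider ordinary TS.*

*(a) If $\eta>0$, then on every fixed instance, with any number of optimal arms, each suboptimal arm satisfies*

$$\mathbb EN_a(T)=\frac{\log T-\frac12\log\log T}{\kappa_a}+O(1).$$

*(b) Fix $\eta>0$, $K$ and a compact interval of shapes. There is $C'$ such that, for all means with $\mu^\star/2\le\mu_a<\mu^\star$ and all horizons with $T\kappa_a\ge16$,*

$$|\kappa_a\mathbb EN_a(T)-\log(T\kappa_a)|\le C'\log\log(T\kappa_a).$$

*(c) If $\eta=0$, then $R_T=O(\log T)$ on every fixed instance.*

*Proof.* In (a), $\mathcal P$ is bounded and the burn-in condition eventually holds. In (b), $\Lambda$ is bounded, and $\kappa_a$, $1/\tau_a$, $d$ and $(K+V/\Delta_a^2)^{-1}$ all have order $\varepsilon_a^2$. The burn-in condition then holds once $T\kappa_a$ exceeds a constant, and below that constant the lower bound is trivial. Part (c) follows from (13). □

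Part (c) establishes uniform efficiency of the matching prior, which appears only as a premise in [ITM, Section 5].

### 5.2 Worst-case regret

**Theorem 9** (Shape-adaptive and minimax bounds). *Let $1/K\le\gamma\le1$ and $\lambda=\log(e\gamma K)$. On every instance,*

$$R_T\lesssim\sqrt{\lambda TV}+\mu^\star\sqrt{\frac T{\gamma k^\star}}+\lambda\sum_a\Delta_a.\tag{18}$$

*In particular, ordinary TS has $R_T\lesssim\sqrt{TV\log K}+(\log K)\sum_a\Delta_a$.*

*Over instances with means at most $1$ and shapes at least $k$, the minimax regret has order*

$$\min\{T,\ \sqrt{KT/k}+K\}.$$

*TS($1/K$) attains this order for all $k$ and $T$ simultaneously. If $\eta>0$, it also satisfies $\mathbb EN_a(T)/\log T\to1/\kappa_a$ for each suboptimal arm of every fixed instance.*

*Proof.* Put $b_a=\mu^\star e^{-\varepsilon_a/2}$ and $z_a=k_a\varepsilon_a^2$. At $(\theta_a,b_a)$ we have $\kappa\gtrsim\log(1+z_a)$ and $\tau\lesssim1+1/z_a$. Let $S=T/K$. Then $\log(e+\gamma T/\tau)\le\lambda+\log(e+S/\tau)$. Bound the last logarithm by $1+\sqrt{S\kappa}$ if $z_a\le1$, and by $1+\log z_a+\sqrt{S/z_a}$ otherwise. Equation (14) becomes

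$$\mathbb EU_a(b_a)\lesssim\lambda(1+1/z_a)+\sqrt{T/(Kz_a)}.$$

Arms with $\Delta_a\le\delta$ cost at most $T\delta$ in total. For the other arms, the pulls counted by $U_a(b_a)$ cost at most $C\{\lambda\sum_a\Delta_a+\lambda V/\delta+\sqrt{TV}\}$. Take $\delta=\sqrt{\lambda V/T}$.

Every remaining pull of $a$ has $\mu^\star-M_t\ge\mu^\star-b_a\ge\Delta_a/4$. With $\Delta_{\max}=\max_a\Delta_a$, Theorem 5 and (13) bound the expected cost of these pulls by

$$4\int_0^{\Delta_{\max}}\mathbb EW(\mu^\star-z)\,dz\lesssim\Delta_{\max}+\mu^\star\sqrt{\frac T{\gamma k^\star}}\int_0^\infty\min\Big\{1,\frac{\log(e+y^2)}{y^2}\Big\}dy.$$

The last integral is finite. This proves (18) and the minimax upper bound.

The lower bound uses the usual two-point construction (Lattimore & Szepesvári, 2020, Chapter 15). Give all arms shape $k$ and means $(\frac12+\delta,\frac12,\dots,\frac12)$, with $\delta=\min\{\frac14,\sqrt{K/(kT)}\}$. Some arm $a\ne1$ has $\mathbb EN_a(T)\le T/(K-1)$. Raising its mean to $\frac12+2\delta$ changes the law of the history by KL divergence $O(1)$. The Bretagnolle–Huber inequality gives regret at least $cT\delta$ on one of the two instances.

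Next give all arms mean $\frac12$. Some arm is unplayed in the first $\lfloor K/2\rfloor$ rounds with probability at least $\frac12$. Raising its mean to $1$ preserves this probability and forces regret at least $cK$.

Finally, for $\eta>0$, (15) gives $\limsup\mathbb EN_a(T)/\log T\le1/\kappa_a$ on every instance. Any policy with subpolynomial regret on all instances has $\liminf\mathbb EN_a(T)/\log T\ge1/\kappa_a$ (Burnetas & Katehakis, 1996). □

## 6 Lower bounds and discussion

In this section $\gamma=1$. Let $\bar\tau_a=\tau_a+1/(k^\star\varepsilon_a^2)$. By (13) and (15), ordinary TS satisfies

$$\mathbb EN_a(T)\le C_0\,\bar\tau_a\log(e+T/\bar\tau_a)\tag{19}$$

on all instances, for a constant $C_0$. Such a guarantee forces the leading term of Theorem 7.

**Proposition 10** (Uniform information bound). *Suppose a policy satisfies (19) on all two-armed Gamma instances. There is $C'$, depending only on $C_0$, such that every two-armed instance with $\mu^\star/2\le\mu_a<\mu^\star$ has*

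$$\mathbb EN_a(T)\ge\frac{L_a-3\log L_a}{\kappa_a}-C'\bar\tau_a.$$

The recovery term in (15) cannot be dropped either.

**Theorem 11** (Small-shape lockout). *Fix a prior satisfying Assumption 1 with $\eta>0$. Run ordinary TS on the arms $\theta_1=(2,k)$ and $\theta_2=(1,1)$. There are $c,C>0$, depending only on the prior, such that for $k\le c$ and $kT\ge C$,*

$$\mathbb EN_2(T)\ge\frac ck\min\Big\{\log(kT),\frac1k\Big\}.$$

Sections C and D prove these results.

On the instance of Theorem 11, $\kappa_2$ does not depend on $k$. For the fixed prior, the recovery term has order

$$k^{-1}\min\{\log(kT),\,k^{-1}\log(1/k)\}.$$

It is therefore sharp when $\log(kT)\le1/k$. For small $k$, the theorem also gives $\mathbb EN_2(T)\ge2\log T/\kappa_2$ throughout $C/k\le T\le\exp(c'/k^2)$.

This lockout differs from the false precision studied in [ITM]. After about $1/k$ observations, the shape is estimated accurately while the mean is still uncertain by a constant factor. The posterior then behaves as if the shape were known, and high-shape tempering has no effect. Qin et al. (2025) note a related divergent integral when analyzing exponential rewards.

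We do not claim that every part of $\mathcal P$ is sharp in every regime, and we have not computed numerical values for the constants.

## 7 Conclusion

Tempered Gamma TS has a finite-time expansion with the exact information constant, the exact $\log\log$ correction, and an explicit recovery term. The same estimates yield a policy that is both asymptotically and minimax optimal without knowing any shape. For ordinary TS, a small optimal-arm shape can delay the asymptotic regime for an exponentially long time.

## REFERENCES

S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 64(5), 2017.

Anonymous. Information-tempered priors for Gamma Thompson sampling. Under review at ICLR 2027, 2026.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17(2):122–142, 1996.

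A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research*, 23, 2022.

J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In *AISTATS*, 2014.

T. Jin, P. Xu, X. Xiao, and A. Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. In *NeurIPS*, 2022.

T. Jin, X. Yang, X. Xiao, and P. Xu. Thompson sampling with less exploration is fast and optimal. In *ICML*, 2023.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3):1091–1114, 1987.

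T. Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19, 2018.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 41(2):520–527, 1970.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In *ALT*, 2017.

H. Qin, K.-S. Jun, and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback–Leibler Maillard sampling. arXiv:2502.14379, 2025.

A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.

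M. Woodroofe. *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

## A Proof of the recovery theorem

Write $(\mu,k)$ for $(\mu^\star,k^\star)$ and $L$ for $L^\star$. The argument uses only $b=(1-\varepsilon)\mu$, so it applies to any arm. For $m\le b$, expanding $\mathcal I(r(1-\varepsilon))$ gives the decomposition of [ITM, (37)]:

$$n\hat D_n=x+nJ_k(v)+nk\mathcal I(1-\varepsilon)+nk\varepsilon(1-r).\tag{20}$$

Here $k\mathcal I(1-\varepsilon)\ge d/2$.

*Step 1: empirical mean above $b$.* In this case $\pi_n\ge p_n\ge c$. Suppose $\hat D_n\le c_0\min(1,d)$ for a small constant $c_0$. Then $u\le2/k$ by (3), and $m\ge(1-\varepsilon/2)\mu$. Hence $r\ge1+\varepsilon/2$, and (2) gives $x\gtrsim n\min(1,d)$. By (12), the supposition fails with probability at most $Ce^{-cn\min(1,d)}$. Lemma 2 therefore gives

$$\sum_{n\ge2}\mathbb E\Big[\frac{1-p_n}{p_n};\,m>b\Big]\lesssim1+\frac1d.$$

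*Step 2: truncation.* We truncate on a time-uniform event, as Jin et al. (2022) do for one-parameter families. Put $\bar x_n=8L+8\log_+\{1/(nd)\}$. Let $\mathcal B$ be the event that $m\le b$ and $x>\bar x_n$ for some $n\ge2$. Apply (20) and (12) on the dyadic blocks $N\le n<2N$:

$$\mathbb P(\mathcal B)\lesssim\sum_{N=2,4,8,\dots}e^{-L}\min(1,2Nd)e^{-Nd/16}\lesssim e^{-L}\le\frac1{\gamma Td}.$$

Use $W(b)\le T$ on $\mathcal B$ and Lemma 4 elsewhere. With $a_n=\mathbb E[p_n^{-1};\,m\le b,\ x\le\bar x_n]$, this gives

$$\mathbb EW(b)\lesssim1+\frac1{\gamma d}+\frac1\gamma\sum_{n\ge2}a_n.\tag{21}$$

*Step 3: one sample size.* By (7) and Chernoff's bound, the region $x\le1$ contributes at most $C\,\mathbb P(m\le b)\le Ce^{-nd/2}$ to $a_n$.

Let $x>1$. By (2), $\mathcal I(r)=v-u\ge v(1-e^{-x/n})$. Consequently,

$$1-r\gtrsim\min\{1,\sqrt{\mathcal I(r)}\}\gtrsim\min\big\{1,\sqrt{v\min(x,n)/n}\big\}.\tag{22}$$

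Together with (1), this implies

$$e^{B(nq)}\{1+(1-r)\sqrt{nq}\}\lesssim nq(1-r).$$

Multiply (7) by (11) and insert (20). The factors $e^x$ and $e^{B(n\hat k)}$ cancel. The change of variables from $(\log m,u)$ to $(v,x)$ has Jacobian $n\hat k(1-r)$, and $q/(\hat ku)\le2/v$. With $y=v/h(k)$, the region $x>1$ thus contributes at most

$$Ce^{-nd/2}\int_0^\infty\!\!\int_1^{\bar x_n}\omega\,e^{-nk\varepsilon(1-r)}\,dx\,Q_n(dy),$$

where

$$\omega=\Big(\frac{1+q}{1+\hat k}\Big)^{\eta'},\qquad Q_n(dy)=\sqrt n\,e^{-n\mathcal I(y)/4}\frac{dy}y.$$

By (1), $Q_n$ is a bounded multiple of the law of $G_{n/4}$. In particular, $\int(1+y)\,dQ_n\le C$ and $Q_n(y<\frac12)\le Ce^{-cn}$.

By (2), $\omega\le\min\{1,(1+2v)e^{-x/n}\}^{\eta'}$. Put $\Lambda_0=1+1/\eta+\log(1+1/k)$. Since $v\le y/k$,

$$\int_1^{\bar x_n}\omega\,dx\lesssim(1+y)\min\{\bar x_n,n\Lambda_0\}.$$

For $y\ge\frac12$ we have $v\ge1/(4k)$, so (22) gives

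$$nk\varepsilon(1-r)\gtrsim\min\{\sqrt{ndx},\,n\alpha\},\qquad\alpha:=\min\{1,\sqrt d,k\varepsilon\}.$$

Also $\int_0^\infty e^{-c\sqrt{ndx}}dx\lesssim1/(nd)$. Combining the two ranges of $y$,

$$a_n\lesssim e^{-nd/2}\Big[1+\min\Big\{\bar x_n,\frac1{nd}\Big\}+e^{-cn\alpha}\min\{\bar x_n,n\Lambda_0\}\Big].\tag{23}$$

*Step 4: summation.* The first term of (23) sums to at most $2/d$. The second sums to at most

$$\frac1d\int_d^\infty e^{-z/2}\min\{8L+8\log_+(1/z),\,1/z\}\,dz\lesssim\frac{\log(e+\min\{L,1/d\})}d.$$

For the bound involving $L$, split the integral at $z=1/L$.

For the third term, note that $(\alpha+d)^2\ge d\min(1,k)$ and $d/(\alpha+d)\le\zeta$. Hence

$$\sum_ne^{-cn(\alpha+d)}n\Lambda_0\lesssim\frac\Lambda d,\qquad\sum_ne^{-cn(\alpha+d)}\bar x_n\lesssim\frac{L+\log\{(\alpha+d)/d\}}{\alpha+d}\lesssim\frac{1+\zeta L}d.$$

Substitution in (21) proves the first claim. If $\eta>0$, then (23) also holds with $\bar x_n=\infty$ and is summable. Together with Step 1, this proves the second claim. □

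## B Proof of the crossing lemma

Put $s=\log(b/\mu)$ and $\varepsilon=1-\mu/b\asymp\min(1,s)$. Recall that $v_0=h(k)+g(s)$ and $q_0=k_{v_0}$. Define

$$S_n=\sum_{i=1}^n\log\frac{f(X_i\mid\mu,k)}{f(X_i\mid b,q_0)},\qquad Y_n=-\log p_n.$$

The increments of $S_n$ have mean $\kappa$. Up to a constant, each equals $-(k-q_0)\mathcal I(X/\mu)-q_0\varepsilon X/\mu$. Since $\operatorname{Var}\mathcal I(X/\mu)=-h'(k)$, (6) gives

$$\operatorname{Var}S_1\lesssim(1-q_0/k)^2+q_0\varepsilon^2\lesssim1/\tau.$$

Direct substitution gives the identity

$$x=S_n+n\hat D_n-nJ_{q_0}(v).\tag{24}$$

*Step 1: regular samples.* For a small constant $c_0$, let $\rho\ge n_0$ be the least integer such that $\hat D_n\le c_0/\tau$ for all $n\ge\rho$. By (12), $\mathbb P(\rho>N)\le Ce^{-cN/\tau}$.

Fix $n\ge\rho$ and put $\delta=\log(\mu/m)$. By (3), $|u/h(k)-1|\lesssim\hat D_n^{1/2}$. Since $1/\tau\le\kappa\le kg(s)$, we also have $g(|\delta|)\le\hat D_n/k\le c_0g(s)$, so $|\delta|\le s/2$. It follows that

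$$m<b,\qquad1-r\asymp\varepsilon,\qquad v\asymp v_0,\qquad x\asymp n\kappa.$$

Furthermore,

$$|g(s+\delta)-g(s)|^2\lesssim\varepsilon^2\delta^2\lesssim g(s)g(|\delta|)\le g(s)\hat D_n/k.$$

The middle inequality follows by treating $|\delta|\le1$ and $1<|\delta|\le s/2$ separately. As $g(s)\le v_0$ and $kv_0\ge\frac12$, we obtain $(v/v_0-1)^2\lesssim\hat D_n$. Thus $J_{q_0}(v)\lesssim\hat D_n$ by (3).

Next,

$$S_n/n-\kappa=-(k-q_0)\{u-h(k)\}-kg(\delta)+q_0\{g(s+\delta)-g(s)\}.$$

By (6), the right side is $O((\hat D_n/\tau)^{1/2})$. For small enough $c_0$, this and (8) give

$$S_n\ge n\kappa/2,\qquad Y_n\ge cn\kappa-C\qquad(n\ge\rho).\tag{25}$$

This proves $\nu^+(L)\le\rho+CL/\kappa$.

Put $n_1=\max\{2,\lceil L/(4\kappa)\rceil\}$ and $L'=L-\frac12\log(1+\beta L)\ge L/2$. Choose $C_1\ge9$ so that $Y_n\ge L$ whenever $n\ge\max(\rho,C_1n_1)$.

For $\max(\rho,n_1)\le n\le C_1n_1$ we have $(1-r)^2nq\asymp\beta n/\tau$. Moreover $n/\tau\asymp(\kappa+L)/(1+\kappa)$, which lies in $[L/(1+\kappa),L]$. On this range, (7), (8) and (24) therefore give

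$$|Y_n-S_n-(L-L')|\le\xi:=C\Big(1+\kappa+n_1\sup_{j\ge n_1}\hat D_j\Big).\tag{26}$$

By (12), $\mathbb E\xi/\kappa\lesssim\tau$.

*Step 2: first passage.* Let $\nu$ be the first $n$ with $S_n>L'$. Its expected overshoot is at most $\mathbb ES_1^2/\kappa$ (Lorden, 1970). Wald's identity gives

$$n(L)\le\mathbb E\nu\le n(L)+C\tau.\tag{27}$$

We also have

$$n_1\,\mathbb P\Big(\max_{n<n_1}S_n>L/3\Big)\lesssim\tau.\tag{28}$$

This is trivial if $n_1=2$. Otherwise $n\kappa<L/4$ for $n<n_1$, and Kolmogorov's inequality bounds the left side by $Cn_1^2/(\tau L^2)\lesssim\tau$.

Let $\rho'$ be the analogue of $\rho$ for the observations after $\nu$. It has the same law as $\rho$. By (25), $S_{\nu+i}\ge L'+i\kappa/2$ for $i\ge\rho'$. Equation (26) and the choice of $C_1$ then imply

$$\max\{\nu^+(L),n_1\}\le\max(\nu,n_1)+\rho+\rho'+2\xi/\kappa+1.$$

Taking expectations with (27) and (28) proves (a).

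*Step 3: the walk before passage.* Define

$$\Theta=\max_{0\le n<\nu}\{\nu-n-4(L'-S_n)/\kappa\}_+.$$

For $j\ge1$, let $\sigma_j$ be the first $n\ge0$ with $S_n>L'-j\kappa\tau$. Let $\rho_j$ be the analogue of $\rho$ after $\sigma_j$. By (25), $\nu-\sigma_j\le\rho_j+2j\tau+1$.

Each $n<\nu$ satisfies $(j-1)\kappa\tau\le L'-S_n<j\kappa\tau$ for some $j$, and then $n\ge\sigma_j$. Hence

$$\Theta\le5\tau+\sum_{j\ge1}(\rho_j-2j\tau)_+,\qquad\mathbb E\Theta\lesssim\tau.$$

*Step 4: construction of $\nu^-$.* Let $\mathcal G$ be the event that $\rho\le n_1$ and that, for all $2\le n<n_1$,

$$S_n\le L/3,\qquad n\hat D_n\le L/6+\tfrac12\log(n_1/n).$$

By (12) on dyadic blocks, the last condition fails with probability at most $Ce^{-L/48}$. With (28) and the tail of $\rho$, this gives $n_1\mathbb P(\mathcal G^c)\lesssim\tau$. Set

$$\nu^-=(\nu-\Theta-4\xi/\kappa)_+\mathbf 1_{\mathcal G}.$$

Equation (25) gives $\nu\le\max(\rho,9n_1)$. Hence $\nu^-\le9n_1\lesssim\tau L$ and $\mathbb E[\nu;\mathcal G^c]\lesssim\tau$. By (27), $\mathbb E\nu^-\ge n(L)-C\tau$.

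It remains to bound the double sum on $\mathcal G$. For $n<n_1$, Lemma 2 and (24) give $p_n^{-1}\lesssim e^{3L/4}(n_1/n)^{3/4}$. These indices contribute at most $Cn_1^2e^{3L/4}\lesssim\tau^2e^L$.

For $n_1\le n<\nu^-$, (26) and the definition of $\Theta$ give $Y_n\le L-\kappa(\nu^--n)/4$. These indices contribute at most

$$e^L\sum_{n<\nu^-}(\nu^--n+1)e^{-\kappa(\nu^--n)/4}\lesssim\tau^2e^L.$$

This proves (b). □

## C Proof of the uniform information bound

Constants here depend on $C_0$. Put $L=\log(e+T/\bar\tau_a)$. Then $0\le L_a-L\le\log(\bar\tau_a/\tau_a)\le\kappa_a\bar\tau_a$. It suffices to prove

$$\kappa_a\mathbb EN_a(T)\ge L-3\log L-C,$$

and we may assume that $L$ exceeds a large constant.

Replace arm $a$ by its projection $(b,q_0)$ at $b=\mu^\star e^{\varepsilon_a/(2L)}$, and write $\mathbb P'$ for the resulting law. By (17), the divergence per pull is at most $\kappa_a(1+C/L)$.

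In the new instance, the other arm is suboptimal with relative gap at least $\varepsilon_a/(4L)$. Since $\mu_a\ge\mu^\star/2$, (6) gives $q_0\varepsilon_a^2\asymp1/\tau_a$. So that arm's value of $\bar\tau$ is at most $CL^2\bar\tau_a$.

For $E=\{N_a(T)<T/2\}$, (19) and Markov's inequality give

$$\mathbb P(E^c)\le CLe^{-L},\qquad\mathbb P'(E)\le CL^3e^{-L}.$$

The chain rule and data processing, as in Garivier et al. (2019), yield

$$\kappa_a(1+C/L)\,\mathbb EN_a(T)\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\ge L-3\log L-C.$$

Dividing by $1+C/L$ changes only the constant. □

## D Proof of small-shape lockout

Constants here may depend on the prior.

*Step 1: reduction to waiting times.* By Theorem 5 and dominated convergence, we can fix $b\in(0,1)$ so small that arm 2 has $\sum_n\mathbb E[(1-p_n)/p_n]\le\frac12$.

Generate the draws of arm 1 in advance, indexed by sample count and attempt. Condition on all rewards and draws of arm 1. By Lemma 4 for arm 2, $W(b)=0$ with probability at least $\frac12$. On that event, arm 1 is played after initialization only when its draw is at least $b$.

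Put $N=\lceil1/k\rceil$ and take $T\ge4N$. Let $Z_n$ be the number of arm-1 draws at count $n$ that precede its first draw of at least $b$. If arm 1 has fewer than $2N$ pulls, then $N_2(T)\ge T/2$. Otherwise it has passed every count in $[N,2N)$. Therefore

$$\mathbb EN_2(T)\ge\tfrac12\,\mathbb E\min\Big\{\frac T2,\sum_{N\le n<2N}Z_n\Big\}.\tag{29}$$

*Step 2: removing the horizon cap.* All statistics below refer to arm 1, with $N\le n<2N$, so $1\le nk\le4$. Put $\ell=\frac1{64}\min\{\log(kT),1/k\}$, which we may assume exceeds a large constant. For a constant $C_2$ chosen in Step 3, let

$$\mathcal A_n=\{1\le\log(b/m)\le\ell+1,\quad|v/h(k)-1|\le C_2/\sqrt n\}.$$

For small $k$, on $\mathcal A_n$ we have $v\ge1/(4k)$ and $\mathcal I(r)\le2\ell\le v/2$. By (2), $x/n\le\log2$ and $x\le64\ell\le\log(kT)$. So (8) gives

$$\frac{1-p_n}{p_n}\ge z_n:=(ce^x-1)_+\mathbf 1_{\mathcal A_n},\qquad z_n\le kT.$$

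Given the rewards, $\sum_nZ_n$ stochastically dominates a sum $Z$ of independent geometric variables with means $z_n$. This sum has mean $z=\sum_nz_n\le2T$ and second moment at most $z+2z^2$. By Cauchy–Schwarz, conditionally on the rewards and for $z>0$,

$$\mathbb E\min(T/2,Z)\ge\mathbb E\frac Z{1+2Z/T}\ge\frac{z^2}{z+2(z+2z^2)/T}\ge\frac z{11}.$$

By (29), it suffices to show that $\mathbb E[e^x;\mathcal A_n]\gtrsim\ell$.

*Step 3: disjoint changes of measure.* On $\mathcal A_n$, (3) gives $nJ_k(v)\le C$. So (20) gives $n\hat D_n\le x+C$. Thus $e^x$ times the true likelihood is at least $c$ times the likelihood under any other Gamma parameter.

For integers $1\le i\le\ell$, take $\theta^{(i)}=(be^{-i},k^{(i)})$ with $h(k^{(i)})=h(k)-g(i)$. Then $k\le k^{(i)}\le4k$, and

$$\mathbb E[e^x;\mathcal A_n]\ge c\sum_{i=1}^{\lfloor\ell\rfloor}\mathbb P_{\theta^{(i)}}\big(\mathcal A_n\cap\{i\le\log(b/m)<i+1\}\big).$$

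Since $1\le nk^{(i)}\le16$, the interval condition has probability at least an absolute constant $c_2>0$ under $\theta^{(i)}$.

Under the same law, $v$ is an average of $n$ independent copies of

$$\mathcal I(e^{-i}G)=\mathcal I(G)-(1-e^{-i})G+i,\qquad G\sim G_{k^{(i)}}.$$

Each copy has mean $h(k)$ and variance $O(k^{-2})$. For a large absolute $C_2$, Chebyshev's inequality shows that the condition on $v$ fails with probability at most $c_2/2$.

Every summand is therefore at least $c_2/2$. Hence $\mathbb EN_2(T)\gtrsim N\ell$, as claimed. □
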